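# A Characterization of the Price of Confidence for Stochastic Noisy Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the query complexity of a stochastic noisy bandit depends on the failure probability $\delta$ when the mean reward function lies in a known class $\mathcal F$. Hanneke and Wang (2024) prove that $\mathcal F$ is learnable exactly when its generalized maximin volume is positive at every scale. Their learner uses order $\log^2(1/\delta)$ queries. The rate $\log(1/\delta)$, familiar from PAC learning, is impossible for unstructured infinite-armed bandits (Gong and Sellke, 2023). We ask which structure in $\mathcal F$ restores it.

The answer is given by a combinatorial parameter, the *cube dimension*. Call $\mathcal F$ cube-free if its coordinate projections do not approximate cubes of a fixed side length, in arbitrarily high dimension, with arbitrarily high precision. If $\mathcal F$ is cube-free, then all its subproblems of a given maximin volume can be learned with $O(\log\frac1\delta)$ queries. Otherwise their worst-case query complexity is $\Theta(\log\frac1\delta\,(\log\log\frac1\delta)^2)$. Individual classes can have rates in between, and we show that one inequality describes exactly which rates occur. For learners with a bounded number of batches, we prove a second dichotomy, governed by the fat-shattering dimension. The results extend to Gaussian and unbounded noise.

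## 1 Introduction

In a multi-armed bandit problem (Robbins, 1952), a learner tries actions one at a time, sees a noisy reward for each, and eventually commits to one of them. Often the number of trials is fixed in advance and a wrong commitment is expensive. A laboratory with a fixed supply of assays, for example, may have to nominate one compound from a very large library. Even if half of the compounds work, the laboratory must divide its supply between trying new compounds and confirming old ones. How quickly its risk falls with the supply depends on what it knows about the library.

A recent line of work expresses such knowledge as a *function class* and seeks a theory covering all classes (Hanneke and Yang, 2023; Hanneke and Wang, 2024; Chen et al., 2024; Brukhim et al., 2025). For noisy rewards, Hanneke and Wang (2024) characterize learnability by the generalized maximin volume, and Chen et al. (2024) do so by its reciprocal, the fractional covering number. The role of the failure probability $\delta$ is less well understood. In PAC classification, every learnable class has sample complexity $O(\log\frac1\delta)$ at fixed accuracy. The learner of Hanneke and Wang pays this factor twice: it draws $\log\frac1\delta$ candidate arms and pulls each $\log\frac1\delta$ times.

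The closest results concern unstructured reservoirs of arms (Aziz et al., 2018). Grossman and Moshkovitz (2016) proposed an algorithm with $O(\log\frac1\delta(\log\log\frac1\delta)^2)$ pulls. Gong and Sellke (2023) gave a complete analysis and proved this rate optimal. The extra factor disappears if the budget is bounded only in expectation (Gong and Sellke, 2023), or if a gap separates the means of good and bad arms (Grossman and Moshkovitz, 2016; de Heide et al., 2021). It also disappears when a fixed finite set of arms always contains a good one. This leads to our question: *for which function classes does the maximin volume guarantee the rate $\log\frac1\delta$?*

Formally, let $\Pi$ be a measurable space of arms and $\mathcal F$ a class of measurable functions $\Pi\to[0,1]$. An unknown $f^*\in\mathcal F$ is fixed. Each pull of an arm $\pi$ returns a fresh reward from an arbitrary distribution on $[0,1]$ with mean $f^*(\pi)$. An arm is *$\alpha$-optimal* if its mean is at least $\sup f^*-\alpha$. The query complexity $QC(\mathcal F,\alpha,\delta)$ is the least $N$ such that some randomized learner, never making more than $N$ pulls, outputs an $\alpha$-optimal arm with probability at least $1-\delta$ in every such model. The generalized maximin volume is
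$$\gamma_{\mathcal F,\alpha}=\sup_{p\in\Delta(\Pi)}\inf_{f\in\mathcal F}\ \mathbb P_{\pi\sim p}\big(f(\pi)\ge \sup f-\alpha\big).$$

A *subproblem* of $\mathcal F$ is obtained by choosing a subclass and restricting it to a subset of the arms. Optimality is then measured within that subset. The best guarantee that the volume provides inside $\mathcal F$ is
$$\overline{QC}(\mathcal F,\gamma,\alpha,\delta)=\sup\big\{QC(\mathcal G,\alpha,\delta):\ \mathcal G\text{ is a subproblem of }\mathcal F,\ \gamma_{\mathcal G,\alpha/2}\ge\gamma\big\}.$$
We write $L=\ln(1/\delta)$. Asymptotic notation in $L$ refers to $\delta\to0$ with everything else fixed.

**Definition 1 (Cube dimension).** For $\beta,\tau>0$, let $\mathrm{cube}_{\beta,\tau}(\mathcal F)$ be the supremum of all $d\ge 0$ for which there are arms $\pi_1,\dots,\pi_d$, not necessarily distinct, and a closed interval $I$ of length $\beta$ such that
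$$\forall y\in I^d\quad\exists f\in\mathcal F\quad\forall i:\quad |f(\pi_i)-y_i|\le\tau .$$
The class is *cube-free* if for every $\beta>0$ there is $\tau>0$ with $\mathrm{cube}_{\beta,\tau}(\mathcal F)<\infty$.

Fat-shattering asks a class to realize two sides of a threshold at each arm. The cube dimension asks it to realize every value in an interval. Shattering with a fixed number of values per point goes back to Karpovsky and Milman (1978) and Steele (1978), and scale-sensitive versions appear in list regression (Pabbaraju and Sarmasarkar, 2025). Our main result is the following.

**Theorem 2.** *Let $\mathcal F$ be any function class.*

*(a) If $\mathcal F$ is cube-free, then $\overline{QC}(\mathcal F,\gamma,\alpha,\delta)=O(L)$ for all $\alpha,\gamma\in(0,1)$. In particular, every learnable cube-free class has query complexity $O(\log\frac1\delta)$.*

*(b) Otherwise, $\overline{QC}(\mathcal F,\gamma,\alpha,\delta)=\Theta(L\log^2L)$ for all sufficiently small $\alpha$ and all $\gamma\in(0,\frac12]$.*

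The main work is the algorithm behind part (a), which needs neither a gap nor a finite set of candidates. Part (b) adapts the lower-bound idea of Gong and Sellke. We prove three further results.

- We determine all possible dependences of $QC(\mathcal F,\alpha,\delta)$ on $\delta$ for individual classes. A nondecreasing rate $\phi(L)$ occurs if and only if $\phi(kL)=O(k\phi(L)+kL\log^2k)$, uniformly in $k\ge2$ and $L\ge1$.
- We characterize when adaptivity is needed. For means bounded away from zero, a fixed number $r$ of batches gives the rate $O(L)$ on all subproblems if every fat-shattering dimension is finite, and $\Theta(L^{1+1/r})$ otherwise.
- We extend these results to Gaussian and unbounded noise, where rates below $L$ become impossible.

Section 2 proves Theorem 2 and gives examples. Section 3 treats the spectrum of rates and adaptivity. Section 4 covers the other noise models. Appendix A contains the auxiliary lemmas.

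## 2 Characterization of the Price of Confidence

We prove an upper bound (Theorem 3) and a lower bound (Theorem 5), and then combine them.

As in Hanneke and Wang (2024), the learner begins with a random *pool* of arms. If $\gamma_{\mathcal F,\alpha/2}\ge\gamma$, fix a distribution $p$ giving mass at least $\gamma/2$ to the $\alpha/2$-optimal arms of every $f\in\mathcal F$. For an integer $g\ge4\ln(2/\delta)$, the multiplicative Chernoff bound gives
$$\mathbb P\big(\text{fewer than }g\text{ of }\lceil4g/\gamma\rceil\text{ draws from }p\text{ are }\tfrac\alpha2\text{-optimal}\big)\le e^{-g/4}\le\delta/2. \tag{1}$$
Repeated draws count as different members of the pool.

A natural way to search the pool is to test its arms in turn against a threshold, abandoning each one when it falls behind (Chandrasekaran and Karp, 2014; Grossman and Moshkovitz, 2016). This can fail because arms with means close to the threshold use up the budget. However, a failure of this kind *locates* arms with means close to a value that the learner chose. By choosing the thresholds and the arms carefully, the learner can steer successive failures toward a pattern of values that no function in $\mathcal F$ realizes. Hence some search must succeed. The steering uses the method of conditional expectations (Erdős and Selfridge, 1973).

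Suppose $\tau\le\alpha/16$ and $d$ is an integer with $\mathrm{cube}_{\alpha/4,2\tau}(\mathcal F)<d$. Set
$$m=\Big\lceil\frac{\alpha}{8\tau}\Big\rceil,\quad D=8md,\quad E=\Big\lceil\ln\frac2\delta\Big\rceil,\quad u=10D(D+1)E,\quad K=\Big\lceil\frac{8u}\gamma\Big\rceil,\quad H=K+Du .$$
A *probe* of an arm is the average of $\lceil\ln(2e^2H/E)/(2\tau^2)\rceil$ fresh pulls. A sequence of arm–value pairs $(x_i,y_i)_{i\le D}$ is *realizable* if some $f\in\mathcal F$ satisfies $|f(x_i)-y_i|<\tau$ for all $i$.

---

**Algorithm 1: Learning a cube-free class**

**Input:** $\alpha,\delta,\gamma,\tau,d$.

1. Draw $K$ arms from $p$ and probe each once. Let $U$ consist of the $u$ arms with the largest probes, and let $v$ be the smallest of these $u$ probes.
2. Split $I=[v-\alpha/4,v]$ into $m$ equal intervals. Let $\mathcal Y$ be the set of their midpoints.
3. For $t=1,\dots,D$, construct a threshold $y_t\in\mathcal Y$ and a distribution $w_t$ on $U$:

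   (a) Consider independent pairs $(X_i,Y_i)_{i\le D}$, where $X_i\sim w_i$ and $Y_i=y_i$ for $i<t$, and the other pairs are uniform on $U\times\mathcal Y$. Let $\Phi_{t-1}$ be the probability that this sequence is realizable. Let $\Psi_t(x,y)$ be the same probability conditioned on $(X_t,Y_t)=(x,y)$.

   (b) Choose $y_t$ to minimize $\sum_{x\in U}\Psi_t(x,y_t)$, and set
   $$U_t=\{x\in U:\ \Psi_t(x,y_t)\le(1+1/D)\,\Phi_{t-1}\}.$$

   (c) Scan the arms of $U_t$ in order, using $|U_t|$ probes in total. Call a probe *high* if it is at least $y_t$, and *low* otherwise. Probe the current arm repeatedly, and abandon it for the next arm once its low probes in this scan outnumber its high probes. If an arm collects $E+1$ high probes in this scan, **output** it and halt.

   (d) Let $w_t(x)$ be the fraction of this scan's probes that were spent on $x$.
4. **Output** an arbitrary arm.

---

**Theorem 3 (Upper bound).** *Suppose $\gamma_{\mathcal F,\alpha/2}\ge\gamma$, $\tau\le\alpha/16$ and $\mathrm{cube}_{\alpha/4,2\tau}(\mathcal F)<d$. With $D=8d\lceil\alpha/(8\tau)\rceil$ and an absolute constant $C$,*
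$$QC(\mathcal F,\alpha,\delta)\le C\,\frac{D^2(D+1/\gamma)}{\tau^2}\,\ln\frac D\gamma\,\ln\frac2\delta .$$

**Proof.** Algorithm 1 makes at most $H$ probes, and $H/E=O(D^2(D+1/\gamma))$. This gives the stated number of pulls.

Call a probe *wrong* if it differs from the arm's mean by at least $\tau$. By Hoeffding's inequality, each probe is wrong with conditional probability at most $\theta=E/(e^2H)$ given the past. So the probability of at least $E$ wrong probes is at most
$$\binom HE\theta^E\le(eH\theta/E)^E=e^{-E}\le\delta/2 .$$
Combining this with (1) for $g=2u$, with probability at least $1-\delta$ at most $E$ probes are wrong and at least $2u$ pool arms are $\alpha/2$-optimal. The rest of the proof is deterministic on this event.

First, an arm output by a scan is $\alpha$-optimal. At least $2u-E\ge u$ of the $\alpha/2$-optimal arms are probed correctly in Step 1, so $v\ge\sup f^*-\alpha/2-\tau$. An arm with $E+1$ high probes has a correct high probe. Its mean therefore exceeds
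$$y_t-\tau\ge v-\alpha/4-\tau\ge\sup f^*-\alpha .$$

It remains to show that some scan produces an output. Suppose none does. We claim that for every $t$,
$$w_t\big(\{x:\ |f^*(x)-y_t|\ge\tau\}\big)\le 5E/|U_t| . \tag{2}$$
An abandoned arm has exactly one more low probe than high probes. The probes counted in (2) fall into three groups.

- If an abandoned arm has $f^*(x)\ge y_t+\tau$, all its low probes are wrong. Its number of probes is at most twice its number of wrong probes.
- If an abandoned arm has $f^*(x)\le y_t-\tau$, all its high probes are wrong. Its number of probes is at most twice its number of wrong probes, plus one. There are at most $E$ such arms, since $y_t\le v$ means that each was probed wrongly in Step 1.
- The last arm, if it is not abandoned, has at most $E$ high probes and at most $E$ low probes.

The first two groups together contain at most $3E$ probes, and the third at most $2E$. This proves (2).

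Next, we follow the potential. Let $\Phi_D$ be the probability of realizability when $X_i\sim w_i$ and $Y_i=y_i$ for all $i$. The average of $\Psi_t$ over $U\times\mathcal Y$ is $\Phi_{t-1}$, so the average of $\Psi_t(\cdot,y_t)$ over $U$ is at most $\Phi_{t-1}$. Markov's inequality gives $|U_t|\ge u/(D+1)$; this also holds when $\Phi_{t-1}=0$, since then $U_t=U$. As $w_t$ is supported on $U_t$,
$$\Phi_t=\sum_x w_t(x)\Psi_t(x,y_t)\le(1+1/D)\,\Phi_{t-1}.$$

To bound $\Phi_0$, fix $x\in U^D$ and let $R\subseteq\mathcal Y^D$ be the set of value sequences that are realizable with $x$. Every point of $I$ is within $\tau$ of $\mathcal Y$. If $R$ projected onto all of $\mathcal Y^d$ on some $d$ coordinates, the corresponding arms would witness $\mathrm{cube}_{\alpha/4,2\tau}(\mathcal F)\ge d$. Hence Lemma 10 and Chebyshev's inequality give
$$\frac{|R|}{m^D}\le\mathbb P\big(\mathrm{Bin}(D,1/m)<d\big)\le\frac{8d}{(7d)^2}<\frac16 .$$
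It follows that $\Phi_0<1/6$ and $\Phi_D<e/6<1/2$.

On the other hand, $f^*$ itself realizes the sequence whenever $|f^*(X_t)-y_t|<\tau$ for all $t$. By (2),
$$\Phi_D\ge1-\sum_{t=1}^D\frac{5E}{|U_t|}\ge1-\frac{5D(D+1)E}{u}=\frac12 .$$
This is a contradiction, so some scan produces an output. ∎

**Remark 4 (Measurability).** No regularity assumption on the class is needed. For each open rational box $O\subseteq\mathbb R^K$, consider the events $\{(f(\pi_1),\dots,f(\pi_K))\in O\}$, $f\in\mathcal F$. Choose countably many whose union has the largest possible $p^K$-measure, and let $\mathcal F_0$ collect the functions chosen for all boxes. For each $f^*\in\mathcal F$, almost surely its restriction to the pool lies in the closure of the restrictions of $\mathcal F_0$. Realizability uses strict inequalities, so defining it through the countable class $\mathcal F_0$ leaves the proof unchanged and makes the algorithm measurable.

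**Theorem 5 (Lower bound).** *If $\mathcal F$ is not cube-free, then $\overline{QC}(\mathcal F,\frac12,\alpha,\delta)=\Omega(L\log^2L)$ for all sufficiently small $\alpha$. Finite subproblems with binary rewards witness the bound.*

**Proof.** There is $\beta>0$ with $\mathrm{cube}_{\beta,\tau}(\mathcal F)=\infty$ for all $\tau$. Take witnessing intervals as the dimension tends to infinity and $\tau\to0$. A subsequence converges to an interval in $[0,1]$; choose $a<b$ in its interior. Then for every $M$ and $\tau$ there are $M$ arms on which $\mathcal F$ approximates every vector of $[a,b]^M$ within $\tau$. Let $\alpha\le(b-a)/2$.

First, we consider an ideal problem with $M$ arms and a large budget $N$. Put $J=\lfloor\frac12\log_2N\rfloor$, and let $P_j$ be the Bernoulli distribution with mean $b-j(b-a)/J$. For Bernoulli distributions with means $q$ and $q'$, the second moment of the likelihood ratio is $1+(q-q')^2/(q'(1-q'))$. So the drift lemma (Lemma 13) applies with $\kappa=C_0/J^2$, where $C_0=(b-a)^2/(a(1-b))$.

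In that lemma, make all arms free and take $B=1$, $n=N2^{-J}$ and $\rho_\pi=1/J^2\le1/4$. An arm with positive displayed level has been pulled more than $n$ times, so $|W|\le2^J+1\le2\sqrt N$. Averaging over the learner's random seed, we find that every learner outputs an arm of mean $a$ with probability at least
$$\exp\big(-19C_0N/J^2-4\sqrt N\ln J^3\big)\ \ge\ \varepsilon:=\exp(-C_1N/\ln^2N).$$
The constant $C_1$ depends only on $a$ and $b$.

Next, we transfer the ideal problem to $\mathcal F$. Each arm independently has mean $b$ with probability greater than $1/2$. Choose $M$ so large that at least half of the arms have mean $b$, except with probability $\varepsilon/4$. Put $\tau=\min\{\alpha/4,\varepsilon/(4N)\}$ and take $M$ arms as in the first paragraph. For each ideal mean vector with at least half of its entries equal to $b$, choose a function in $\mathcal F$ that approximates it within $\tau$. These functions and arms form a finite subproblem $\mathcal G$.

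Arms of ideal mean $b$ are $\alpha/2$-optimal, so the uniform distribution shows $\gamma_{\mathcal G,\alpha/2}\ge1/2$. Arms of ideal mean $a$ are suboptimal by at least $b-a-2\tau>\alpha$. The approximation changes the law of an $N$-pull run by at most $N\tau\le\varepsilon/4$ in total variation. Hence every $N$-pull learner fails with probability at least $\varepsilon/2$ on some member of $\mathcal G$. For $N=\lfloor L\ln^2L/(2C_1)\rfloor$ and large $L$, this exceeds $e^{-L}$. ∎

**Proof of Theorem 2.** The cube dimension cannot increase when we pass to a subproblem or decrease $\tau$. So Theorem 3 gives (a). Theorem 5 gives the lower bound in (b). For the upper bound, draw the pool in (1) with $g=\lceil4\ln(2/\delta)\rceil$. Apply the halving lemma (Lemma 12) with $r=\lfloor1+\log_2g\rfloor$, $\lambda=\ln(2/\delta)$ and $\eta=\alpha/2$. This uses $O(L\log^2L)$ pulls. ∎

The following examples illustrate the condition.

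**Example 1 (Finite fat-shattering dimension).** Recall that $\mathrm{fat}_\beta(\mathcal F)$ is the supremum of all $d$ for which there are arms $\pi_i$ and numbers $c_i$ with the following property: for every $\xi\in\{\pm1\}^d$, some $f\in\mathcal F$ has $\xi_i(f(\pi_i)-c_i)\ge\beta$ for all $i$. We have $\mathrm{cube}_{\beta,\beta/4}\le\mathrm{fat}_{\beta/4}$. So a class whose fat-shattering dimensions are all finite is cube-free.

**Example 2 (Gaps).** Suppose all functions take values in a fixed nowhere dense set, such as a finite set or a Cantor set. For each $\beta$ there is $\tau$ such that every interval of length $\beta$ contains a point at distance more than $\tau$ from this set. Then $\mathrm{cube}_{\beta,\tau}=0$.

**Example 3 (Linear rewards with arbitrary bonuses).** Let $\pi$ and $w$ range over the unit ball of $\mathbb R^q$. Consider $f(\pi)=\frac13+\frac16\langle w,\pi\rangle+\frac13h(\pi)$, where $h$ is any measurable $\{0,1\}$-valued function. The values fill $[\frac16,\frac56]$ and $\mathrm{fat}_{1/6}=\infty$, so neither previous example applies. On any $d$ arms, the class has a sup-norm $\beta/10$-cover of size $2^d(C/\beta)^q$, for $\beta\le 1$. If $\mathrm{cube}_{\beta,\beta/8}\ge d$, it also has $3^d$ functions that are $\beta/4$-separated on some $d$ arms. Hence $\mathrm{cube}_{\beta,\beta/8}=O(q\log(2/\beta))$, and every learnable subproblem has query complexity $O(\log\frac1\delta)$.

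**Example 4 (Lipschitz rewards).** The $1$-Lipschitz functions from a metric space to $[0,1]$ form a cube-free class exactly when the space is totally bounded. If it is, Example 1 applies. If not, it contains an infinite $\beta$-separated set for some $\beta\le1$, and every assignment of values in $[0,\beta]$ to that set extends to a member of the class.

## 3 Optimal Query Complexity

Theorem 2 concerns the worst subproblem. A single class may contain cubes that its learner can partly avoid, and this produces many other rates. Theorem 6 gives a constraint on these rates, and Theorem 7 shows that it is the only one. Theorem 8 then turns to adaptivity.

**Theorem 6 (Amplification).** *There is an absolute constant $C$ such that for every class $\mathcal F$, all real $L\ge1$ and $k\ge2$, and all $\alpha,\eta>0$ with $\alpha+\eta<1$,*
$$QC(\mathcal F,\alpha+\eta,e^{-kL})\le Ck\Big(QC(\mathcal F,\alpha,e^{-L})+\frac{L\ln^2k}{\eta^2}\Big).$$

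**Proof.** Let $g=\lceil2k\rceil$, and run an optimal $(\alpha,e^{-L})$-learner $8g$ times independently. The probability that fewer than $g$ outputs are $\alpha$-optimal is at most $2^{8g}e^{-7gL}\le e^{-gL}\le e^{-2kL}$. Apply Lemma 12 to the outputs with $r=\lfloor1+\log_2g\rfloor$ and $\lambda=2kL$. This takes $O(kL\ln^2k/\eta^2)$ further pulls. The total failure probability is at most $2e^{-2kL}\le e^{-kL}$. ∎

Call a nondecreasing function $\phi:[1,\infty)\to[1,\infty)$ a *confidence profile* of $\mathcal F$ if, for every sufficiently small $\alpha$, there are $c,C>0$ such that
$$c\,\phi(cL)\le QC(\mathcal F,\alpha,e^{-L})\le C\,\phi(CL)\qquad\text{for all large }L .$$

**Theorem 7 (Spectrum).** *A nondecreasing $\phi:[1,\infty)\to[1,\infty)$ is a confidence profile of some learnable class if and only if there is a constant $A$ such that*
$$\phi(kL)\le Ak\big(\phi(L)+L\ln^2k\big)\qquad\text{for all }L\ge1,\ k\ge2. \tag{3}$$

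For instance, $L(1+\ln L)^\theta$ is a profile for every $\theta\in[0,2]$. Lying between $L$ and $L\log^2L$ is not sufficient, because (3) also limits how quickly $\phi(L)/L$ can rise.

**Proof.** First, we prove necessity. Take $\alpha$ small, and take constants $c\le1\le C$ that are valid for both $\alpha$ and $2\alpha$. Put $k'=Ck/c$. For all $L$ beyond some $L_0$, Theorem 6 gives
$$c\,\phi(kL)\le QC(\mathcal F,2\alpha,e^{-k'L/C})\le C'k'\big(C\phi(L)+L\ln^2k'/\alpha^2\big).$$
This is (3) for $L\ge L_0$. For $L<L_0$, use $\phi(kL)\le\phi(kL_0)$ and enlarge $A$.

Next, assume (3). After multiplying $\phi$ by a constant and enlarging $A$, we may assume $\phi\ge8$. For integers $s\ge0$ put $L_s=2^s$ and $T_s=\lceil2\phi(L_s)\rceil$. The arms are the triples $(s,\omega,i)$ with $\omega\in[0,1)$ and $1\le i\le T_s$. The $T_s$ arms sharing $(s,\omega)$ form a *packet* of scale $s$. A packet is *intact* for $f$ if one of its arms has mean $1$ and the others have mean $0$. Let $\mathcal F_\phi$ consist of all Borel functions $f$ such that, for every $s$, the set of $\omega$ whose packet is not intact has Lebesgue measure at most $e^{-L_s}$.

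For the upper bound, choose $s$ with $L\le L_s<2L$, draw $\omega$ uniformly, and pull every arm of that packet once. A reward in $[0,1]$ with mean $0$ or $1$ equals its mean, so an intact packet reveals an optimal arm. Hence $QC(\mathcal F_\phi,\alpha,e^{-L})\le3\phi(2L)$.

For the lower bound, let $\alpha<1/2$, let $L$ be large, and put $N=\lfloor\phi(L)/8\rfloor-1$. We will show that every $N$-pull learner fails with probability at least $e^{-C_2L}$ on some member of $\mathcal F_\phi$, where $C_2$ does not depend on $L$. This gives $QC(\mathcal F_\phi,\alpha,e^{-2C_2L})\ge\phi(L)/16$, as required.

Set
$$J=\max\Big\{1,\Big\lfloor\sqrt{\phi(L)/(2AL)}\Big\rfloor\Big\}.$$
Then $\phi(L)/J^2\le8AL$. Also, (3) gives $\phi(L)\le AL(\phi(1)+\ln^2L)$, so $J\le\ln L$ for large $L$. Let $P_j$ be the Bernoulli distribution with mean $1-j^2/(2J^2)$. For $i<j$,
$$\chi^2(P_i\|P_j)\le\frac{(j^2-i^2)^2}{j^2J^2}\le\frac{4(j-i)^2}{J^2},$$
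so Lemma 13 applies with $\kappa=4/J^2$.

We now define a random reward function. For each $s$, divide $[0,1)$ into $M_s$ equal cells. The function is constant in $\omega$ on each cell, so we may regard a cell as one *block* of $T_s$ arms. Independently in each block, make one uniformly chosen arm free, with $\rho_\pi=e^{-L_s}/(2J^2)$. Fix the other arms at mean $0$.

A block is not intact with probability at most $e^{-L_s}/2$. By the law of large numbers and a union bound over $s$, we can choose the $M_s$ so that the function lies outside $\mathcal F_\phi$ with arbitrarily small probability. The estimates below do not depend on the $M_s$. For functions in $\mathcal F_\phi$, failure in the sense of Lemma 13 means an output that is not $\alpha$-optimal.

Fix the learner's seed. Conditionally on the positions of the free arms, apply Lemma 13 with $B=1$ and $n=\phi(L)2^{-J}$. We have $|W|\le2^J+1\le L^{0.7}+1$, so $|W|\ln(2J^3)=O(L)$. Also $19\kappa\phi(L)=O(L)$. Averaging over the positions by Jensen's inequality gives
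$$\mathbb P(\text{fail})\ge e^{-O(L)}\Big(\mathbb E\exp\Big(-\sum_{\pi\in W}L_{s(\pi)}\Big)\Big)^2, \tag{4}$$
where $s(\pi)$ is the scale of $\pi$. The expectation is over the positions and the drifting environment of the lemma.

Count the output as an $(N+1)$-st pull. Call a block *opened* once its free arm is pulled, and give a block of scale $s$ the weight $T_s$. The blocks that receive more than $T_s/2$ pulls have total weight at most $2(N+1)$. A pull in an unopened block with fewer than $T_s/2$ earlier pulls opens it with conditional probability at most $2/T_s$. So the expected total weight of opened blocks is at most $4(N+1)$. With probability at least $1/2$,
$$\sum_{\text{opened blocks}}T_s\le8(N+1)\le\phi(L). \tag{5}$$

Finally, we show that (5) implies $\sum_{\pi\in W}L_{s(\pi)}=O(L)$. The arms of $W$ lie in distinct opened blocks, so $\sum_{\pi\in W}\phi(L_{s(\pi)})\le\phi(L)/2$. In particular, each has $L_{s(\pi)}<L$. If $J=1$, then $|W|\le3$ and we are done.

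Suppose $J\ge2$, so that $ALJ^2\le\phi(L)/2$. The arms with $L_s\le L2^{-J}$ contribute at most $2L$. For any other arm put $k=\max\{2,L/L_s\}$, which is at most $\min\{2^J,2L/L_s\}$. By (3),
$$\phi(L)\le\phi(kL_s)\le\frac{2AL\,\phi(L_s)}{L_s}+ALJ^2\le\frac{2AL\,\phi(L_s)}{L_s}+\frac{\phi(L)}2 .$$
Thus $L_s\le4AL\,\phi(L_s)/\phi(L)$, and these arms contribute at most $2AL$ in total. The right side of (4) is therefore at least $e^{-O(L)}$. ∎

Superlinear profiles require uncountably many arms. A learnable class on countably many arms has a finite set that always contains a near-optimal arm (Hanneke and Wang, 2026), so its query complexity is $O(L)$.

We now turn to adaptivity. An *$r$-batch learner* submits its pulls in at most $r$ groups and sees rewards only between groups. Let $\overline{QC}_r$ denote $\overline{QC}$ for such learners. The learner of Hanneke and Wang (2024) uses one batch, while Algorithm 1 uses a number that grows with $L$.

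**Theorem 8 (Adaptivity).** *If $\mathrm{fat}_\beta(\mathcal F)<\infty$ for all $\beta>0$, then $\overline{QC}_1(\mathcal F,\gamma,\alpha,\delta)=O(L)$ for all $\alpha,\gamma\in(0,1)$. Suppose instead that some $\mathrm{fat}_\beta(\mathcal F)$ is infinite and that the values of $\mathcal F$ are bounded away from $0$. Then for every fixed $r$, all sufficiently small $\alpha$ and all $\gamma\in(0,\frac12]$,*
$$\overline{QC}_r(\mathcal F,\gamma,\alpha,\delta)=\Theta(L^{1+1/r}).$$

**Proof.** For both upper bounds, draw the pool in (1) with $g=\lceil4\ln(2/\delta)\rceil$. With probability at least $1-\delta/2$, at least a $\gamma/5$ fraction of the pool is $\alpha/2$-optimal. Lemma 12 with $r$ batches gives $O(L^{1+1/r})$.

Suppose all fat-shattering dimensions are finite. Consider the functions
$$h_{f,v}=\min\{1,\max\{0,4(f-v)/\alpha\}\},\qquad f\in\mathcal F,\ v\in[-1,1].$$
They inherit covers of the size in Lemma 11, by discretizing $v$. Applying that lemma to the uniform distribution on the pool gives a subsample on which the average of every $h_{f,v}$ is within $\gamma/10$ of its average over the pool. Its size $n_0$ depends only on $\mathcal F,\alpha,\gamma$. It can be selected without any pulls, and measurably as in Remark 4.

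Take $f=f^*$ and let $v$ be the optimal value minus $3\alpha/4$. The pool average of $h_{f,v}$ is at least $\gamma/5$, so the subsample contains a $3\alpha/4$-optimal arm. Pull each of its arms $O(\alpha^{-2}\ln(2n_0/\delta))$ times in one batch, and output the arm with the best average.

For the lower bound, take $a<b$ from Lemma 14. Our assumption gives $0<a<1$. We use Lemma 13 with $J=1$, $P_0=\mathrm{Bernoulli}(b)$, $P_1=\mathrm{Bernoulli}(a)$, a constant $\kappa$, $n=1$ and $B=N^{1/(r+1)}\ge8$. Independently, fix each of $M$ arms at mean $a$ with probability $1/4$, and otherwise make it free with $\rho_\pi=1/B$. Each arm then has mean $b$ with probability greater than $1/2$.

Fix the learner's seed, which determines the first batch. At most $N/B=B^r$ arms are pulled more than $B$ times in that batch. With probability at least $4^{-B^r}$, all of them are fixed. Condition on any such set of fixed arms. A free arm can now reach displayed level $1$ only by receiving more than $B^2$ pulls, so $|W|\le B^{r-1}+1$. The learner therefore outputs an arm of mean $a$ with probability at least
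$$4^{-B^r}\,e^{-19\kappa B^r}\,B^{-2(B^{r-1}+1)}\ge\exp\big(-CN^{r/(r+1)}\big).$$
Only the means $a$ and $b$ occur. By Lemma 14, the transfer in the proof of Theorem 5 applies, and it gives $\overline{QC}_r=\Omega(L^{1+1/r})$. ∎

For values bounded away from $0$, Theorems 2 and 8 divide all classes into three types.

| Class | $r$ batches | Fully adaptive |
|---|---|---|
| All fat-shattering dimensions finite | $O(L)$ | $O(L)$ |
| Cube-free, some fat-shattering dimension infinite | $\Theta(L^{1+1/r})$ | $O(L)$ |
| Not cube-free | $\Theta(L^{1+1/r})$ | $\Theta(L\log^2L)$ |

In particular, the $\log^2(1/\delta)$ dependence of Hanneke and Wang's learner is optimal among one-batch learners in the last two rows.

## 4 Extension to Unbounded and Gaussian Noise

Fix $\sigma>0$. Under *Gaussian noise*, a pull of $\pi$ has distribution $\mathcal N(f^*(\pi),\sigma^2)$. Under *unbounded noise*, it may have any distribution with mean $f^*(\pi)$ and variance at most $\sigma^2$.

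**Theorem 9.** *Under either noise model, Theorems 2, 3, 6 and 8 hold with constants that may depend on $\sigma$. In Theorem 8 the values need not be bounded away from $0$. A nondecreasing $\phi$ is a confidence profile of some learnable class if and only if it satisfies (3) and $\inf_L\phi(L)/L>0$.*

**Proof.** It suffices to prove upper bounds for unbounded noise and lower bounds for Gaussian noise.

For the upper bounds, we replace averages by the following estimator, due in essence to Devroye et al. (2016). From $n$ samples and for each integer $1\le t\le c_0n$, the median of means gives an interval $I_t$ of length $O(\sigma\sqrt{t/n})$ that misses the mean with probability at most $e^{-t}$. Here $c_0$ is an absolute constant. Return a point of $[0,1]\cap\bigcap_{t'\ge t}I_{t'}$ for the least $t$ that makes this set nonempty, where an empty family imposes no constraint.

For each $t\le c_0n$, the error is $O(\sigma\sqrt{t/n})$ with probability at least $1-2e^{-t}$. It is also always at most $1$. So the error has sub-Gaussian tails at scale $O(\sqrt{(1+\sigma^2)/n})$. This is the only property of averages used in Theorems 3 and 8 and Lemma 12.

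For the lower bounds, replace each Bernoulli distribution by the Gaussian with the same mean. For means $q$ and $q'$, the second moment of the likelihood ratio is $\exp((q-q')^2/\sigma^2)$, and the total variation distance is at most $|q-q'|/\sigma$. The proofs of Theorems 5 and 8 therefore change only in their constants, and $a=0$ is allowed.

Next, suppose $\phi$ is a profile of $\mathcal F$. Inequality (3) follows as before. For small $\alpha$ the query complexity is eventually positive, so $\gamma:=\gamma_{\mathcal F,\alpha}<1$. Run an $N$-pull learner on $\mathcal N(0,\sigma^2)$ rewards. By the definition of $\gamma$, there is $f\in\mathcal F$ for which the output fails to be $\alpha$-optimal with probability at least $(1-\gamma)/2$. Cauchy–Schwarz gives $(1-\gamma)^2/4\le\delta e^{N/\sigma^2}$. Thus $N=\Omega(L)$, and $\inf_L\phi(L)/L>0$.

Conversely, suppose $\phi$ satisfies both conditions, and scale it so that $\phi(L)\ge\max\{8,L\}$. We change only the packets in Theorem 7. A packet of scale $s$ now has *candidate* arms and *key* arms, both indexed by $\{0,1\}^{T_s}$. It is intact if, for some $z$, candidate $z$ has mean $1$, the other candidates have mean $0$, and key $x$ has mean $\frac12(\langle x,z\rangle\bmod2)$.

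To decode an intact packet, sample $O(T_s)$ uniform keys. Read each key's bit with error probability at most $1/4$, using $O(1+\sigma^2)$ pulls. Each reading agrees with $z$ with probability at least $3/4$, and with any other fixed string with probability at most $5/8$. By Hoeffding's inequality and a union bound, the string with the most agreements is $z$, except with probability $e^{-T_s}\le e^{-L_s}$. Choosing $2L\le L_s<4L$ gives the upper bound $O(\phi(4L))$.

For the lower bound, choose $z$ uniformly in each block. Make candidate $z$ free and fix the other arms at their intact means. Only (5) needs a new proof. In the drifting environment, condition on the seed and on the sequence of Gaussian noise terms. Each observation is then determined by the past and one bit: either a key's bit, or whether the pulled candidate is free. So there are at most $2^N$ possible runs. In each run, the opened blocks correspond to one of at most $2^{N+1}$ subsets of the candidates pulled or output. Given candidates in distinct blocks are all free with probability $2^{-\sum T_s}$. Hence (5) fails with probability at most $2^{2N+1}2^{-8(N+1)}<1/2$. The rest of the proof of Theorem 7 is unchanged. ∎

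## 5 Conclusions and Future Directions

The maximin volume guarantees the rate $\log\frac1\delta$ throughout a class exactly when the class is cube-free. For individual classes, inequality (3) describes every rate that can occur.

Two questions remain. Cube-freeness is sufficient but not necessary for a single learnable class to have the rate $O(\log\frac1\delta)$, as $\mathcal F_\phi$ with $\phi(L)=L$ shows, and we have not given a criterion for single classes. Also, the bound in Theorem 3 is polynomial in the cube dimension, but we have not optimized it. It would be interesting to find the best dependence, and to identify classes for which the steering step can be computed efficiently.

## Appendix A. Auxiliary Lemmas

**Lemma 10 (Karpovsky and Milman, 1978; Steele, 1978).** *Let $|\mathcal Y|=m\ge2$ and $R\subseteq\mathcal Y^D$. If no projection of $R$ to $d$ coordinates equals $\mathcal Y^d$, then $|R|\le\sum_{i<d}\binom Di(m-1)^{D-i}$.*

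**Lemma 11 (Alon et al., 1997).** *Suppose a class of $[0,1]$-valued functions has finite fat-shattering dimension at every scale. Then for each $\epsilon>0$, its restriction to any $n$ points has a sup-norm $\epsilon$-cover of size $\exp(O(\log^2n))$, with a constant independent of the points. Moreover, for any $[0,1]$-valued class with such covers and any $\epsilon>0$, there is $n_0$ with the following property. For every finitely supported distribution, $n_0$ independent samples estimate the expectations of all functions in the class within $\epsilon$, with probability at least $1/2$.*

The next lemma analyzes sequential halving (Karnin et al., 2013). It gives the selection step behind the rate of Grossman and Moshkovitz (2016) and Gong and Sellke (2023), in the form we need.

**Lemma 12 (Halving).** *Suppose at least $g$ of $K$ listed arms have mean at least $a$, where $g$ is known and $a$ is not. Let $r$ be an integer with $1\le r\le1+\log_2g$, and let $\lambda>0$ and $\eta\in(0,1)$. There is an $r$-batch procedure that returns an arm of mean at least $a-\eta$ with probability at least $1-e^{-\lambda}$. It uses*
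$$O\big((K/g+r)\,r\,g^{1/r}\,(\lambda+K)/\eta^2\big)$$
*pulls, with an absolute implied constant.*

**Proof.** Let $q=\lfloor\log_2g\rfloor+1$. Put $k_0=K$ and $g_0=g$. For $1\le j\le r$, put $k_j=2^{\lfloor q(r-j)/r\rfloor}$ and $g_j=\lceil k_j/2\rceil$. Since $q\ge r$, we have $k_j\le g_{j-1}$, $k_r=1$ and $\sum_jk_{j-1}\le3K$.

Let $M=4r(\lambda+2K)/\eta^2$. In batch $j$, pull each of the $k_{j-1}$ remaining arms $n_j=\lceil M/k_j\rceil$ times. Keep the $k_j$ arms with the largest averages in this batch. We have $k_0/k_1\le4(K/g)g^{1/r}$, and $k_{j-1}/k_j\le4g^{1/r}$ for $j\ge2$. This gives the stated number of pulls.

Let $\zeta_{ij}$ be the error of the average of arm $i$ in batch $j$, and let $Z=\sum_jn_j\sum_i\zeta_{ij}^2$. With $G$ an independent standard normal variable, Hoeffding's lemma gives, conditionally on earlier batches,
$$\mathbb Ee^{n_j\zeta_{ij}^2}=\mathbb Ee^{\sqrt{2n_j}\,G\zeta_{ij}}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
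Hence $\mathbb Ee^Z\le2^{3K/2}$, and $Z\le\lambda+2K$ with probability at least $1-e^{-\lambda}$.

Let $a_j$ be the $g_j$-th largest mean among the arms remaining after batch $j$. Then $a_0\ge a$, and $a_r$ is the mean of the output. Put $\Delta_j=\max\{0,a_{j-1}-a_j\}$.

Suppose $\Delta_j>0$. At least $k_j-g_j+1\ge k_j/2$ kept arms have mean at most $a_j$. At least $g_{j-1}-g_j+1\ge k_j/2$ discarded arms have mean at least $a_{j-1}$. Pair arms of the two kinds. In each pair the errors differ by at least $\Delta_j$, so their squares sum to at least $\Delta_j^2/2$. Thus $Z\ge\frac M4\sum_j\Delta_j^2$, and by Cauchy–Schwarz,
$$a_0-a_r\le\sum_j\Delta_j\le\sqrt{4rZ/M}\le\eta .\qquad∎$$

The next lemma uses the idea, due to Gong and Sellke (2023), of letting an arm appear to deteriorate slowly as it is pulled. We need a version that allows batches, auxiliary arms and a different prior for each arm. A fully adaptive learner corresponds to $B=1$ with one pull per batch.

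**Lemma 13 (Drift).** *Let $n>0$ and $B\ge1$. Let $P_0,\dots,P_J$ be distributions such that, whenever $i\le j$,*
$$P_i\ll P_j\quad\text{and}\quad\int(dP_i/dP_j)^2\,dP_j\le e^{\kappa(j-i)^2}.$$

*Consider countably many arms, each either fixed or free. A fixed arm has a given reward distribution. A free arm $\pi$ has reward distribution $P_{X_\pi}$, where the levels $X_\pi$ are independent. The level equals each of $1,\dots,J$ with probability $\rho_\pi/J$ and equals $0$ otherwise, where $0<\rho_\pi\le1/(BJ^2)$. A deterministic learner makes at most $N$ pulls in at most $r$ batches. It fails if it outputs a fixed arm or a free arm of level $J$.*

*Let $Q$ be the law of its run in the following drifting environment. Fixed arms are unchanged. For a free arm, let $c_v$ be its number of pulls in batches $1,\dots,v$. Its displayed level in batch $t$ is the least $j\in\{0,\dots,J-1\}$ such that $c_v\le nB^v2^j$ for all $v\le t$, or $J$ if there is none. Its rewards in that batch are drawn from the distribution of its displayed level. Let $W$ be the set of free arms that are output or have positive final displayed level. Then*
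$$\mathbb P(\mathrm{fail})\ge\exp\Big(-\frac{13\kappa N}B-6\kappa nB^r2^J\Big)\Big(\mathbb E_Q\prod_{\pi\in W}\frac{\rho_\pi}J\Big)^2 .$$

**Proof.** Let $\nu$ be the law of the levels, and let $\mathbb P_x$ be the law of the run when the levels are $x$. For the $\ell$-th pull of a free arm, write $\pi_\ell$ for the arm and $j_\ell$ for its displayed level. Both are determined before the reward is drawn. Define
$$V=\kappa\sum_\ell(x_{\pi_\ell}-j_\ell)^2,\qquad\Lambda=\prod_\ell\frac{dP_{j_\ell}}{dP_{x_{\pi_\ell}}},$$
where each factor is evaluated at the observed reward and is taken to be $0$ if $j_\ell>x_{\pi_\ell}$. Conditioning on one pull at a time gives $\mathbb E_x[\Lambda^2e^{-V}]\le1$.

For a run $h$, let $G_h$ be the set of level vectors in which the output arm, if free, has level $J$, and every other arm of $W$ has its final displayed level. Then $\nu(G_h)=\prod_{\pi\in W}\rho_\pi/J$. If $x\in G_h$, the learner fails. Moreover $j_\ell\le x_{\pi_\ell}$ for all $\ell$, because displayed levels never decrease. On this event $\Lambda$ is the density of $Q$ with respect to $\mathbb P_x$. Cauchy–Schwarz gives
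$$\mathbb E_{h\sim Q}\,\mathbb E_{x\sim\nu}\big[\mathbf 1\{x\in G_h\}e^{-V/2}\big]
=\mathbb E_{x\sim\nu}\,\mathbb E_x\big[\mathbf 1\{x\in G_h\}\Lambda e^{-V/2}\big]\le\sqrt{\mathbb P(\mathrm{fail})}. \tag{6}$$

Fix $h$. We bound $\mathbb E_\nu[V\mid G_h]$ using $\sum_{i\ge1}i^22^{-i}=6$. There are three kinds of free arms.

- An arm outside $W$ always displays level $0$, and the conditioning does not affect its level. Since $\mathbb EX_\pi^2\le\rho_\pi J^2\le1/B$, these arms contribute at most $\kappa N/B$.
- Consider an arm of $W$ other than the output. Suppose it first reaches its final level $j^*\ge1$ in batch $v$, so that $c_v>nB^v2^{j^*-1}$. Its pulls at any level $j<j^*$ occur before batch $v$, so they number at most $nB^{v-1}2^j\le2^{j-j^*+1}c_v/B$. The arm contributes at most $12\kappa c_v/B$. All such arms together contribute at most $12\kappa N/B$.
- The output arm has at most $nB^r2^j$ pulls at each level $j<J$. It contributes at most $6\kappa nB^r2^J$.

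By Jensen's inequality, the left side of (6) is at least
$$\exp\Big(-\frac{13\kappa N}{2B}-3\kappa nB^r2^J\Big)\,\mathbb E_{h\sim Q}\,\nu(G_h).$$
Squaring proves the lemma. ∎

The last lemma is an analogue, for function classes, of the existence of independence pairs in Kerr and Li (2007).

**Lemma 14 (Two values).** *If $\mathrm{fat}_\beta(\mathcal F)=\infty$, there are $a<b$ in the closure of the set of values of $\mathcal F$ with the following property. For all $M$ and $\tau>0$, there are $M$ arms on which $\mathcal F$ approximates every vector of $\{a,b\}^M$ within $\tau$.*

**Proof.** By the pigeonhole principle, there are arbitrarily large $\beta$-shattered sets whose witnesses $c_i$ lie within $\beta$ of each other. On such a set, every high value exceeds every low value by at least $\beta$.

Fix $M$ and $\tau$. Round values, with error at most $\tau$, to a grid of $q$ points, and put $h=Mq^2$. Order a large shattered set of the above kind. For each subset $T$ of size $2h$, choose $f_T\in\mathcal F$ that is low at the odd positions of $T$ and high at the even positions. Color $T$ by the sequence of rounded values of $f_T$ on $T$. Ramsey's theorem gives an arbitrarily large subset on which the color is constant.

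In that color, some pair $(a',b')$ occurs at positions $(2j-1,2j)$ for $M$ indices $j_1<\dots<j_M$, and $b'-a'\ge\beta-2\tau$. Choose $M$ arms of the homogeneous subset with at least $2h$ of its elements before, between and after them. We can extend these arms to a set $T$ that places the $i$-th arm at position $2j_i-1$ or $2j_i$, with the choice made freely for each $i$. The corresponding functions $f_T$ approximate every vector of $\{a',b'\}^M$ within $\tau$. Finally, let $M\to\infty$ and $\tau\to0$, and take a limit point $(a,b)$ of the pairs $(a',b')$. ∎
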